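# LOWER BOUNDS IN PATTERN RECOGNITION ALONG A SINGLE TRAINING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the minimal error probability $L$ in a class of rules lies in $(0,1/2)$, the minimax lower bounds of order $n^{-1/2}$ use a different distribution for each sample size $n$. We fix one distribution and one infinite training sequence, and consider the largest excess error from the $n$th observation on. For the hardest classes of Vapnik–Chervonenkis dimension $V$, the best lower bound that can be forced on every (possibly randomized) rule, almost surely and for all large $n$, is
$$n^{-1/2}\exp\Big(-(1+o(1))\sqrt{\log n\,\log\log n/V}\Big).$$
For the largest expected excess error from $n$ on, $\log\log n$ is replaced by $\log 4$. The lower bounds require the class to shatter $V$ infinite trees. The matching rules exist for every pointwise separable class of dimension $V$. For halfspaces, balls and boxes, both rates are exact with $V$ equal to the number of parameters.

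Learning  Vapnik–Chervonenkis dimension  Individual lower bounds  Almost sure convergence  Pattern recognition

## 1. INTRODUCTION

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the law of $X$. A classifier $g$ has error probability $R(g)=\mathbf P\{g(X)\ne Y\}$. We write $L^*$ for the Bayes error and, given a class $\mathcal G$ of classifiers,
$$L=\inf_{g\in\mathcal G}R(g).$$
A rule is a sequence of classifiers $g_n$, not necessarily in $\mathcal G$. Here $g_n$ depends on the first $n$ observations and on an auxiliary random variable $U$, which is independent of the data and common to all $n$. Put $L_n=R(g_n)$.

Devroye and Lugosi [1] considered classes of VC dimension $V\ge2$ and a fixed $L\in(0,1/2)$. They proved that for every rule and every large $n$, some distribution makes $\mathbf EL_n-L$ at least a constant times $\sqrt{LV/n}$. Kontorovich and Pinelis [2] found the best constant valid for all classes when $L$ is unrestricted. Mathiasen, Qian and Zhivotovskiy [3] showed that the order is right for every $L$.

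As is pointed out in [1], the distribution in such a bound depends on $n$. For $L=0$, Antos and Lugosi [4] and Bousquet *et al.* [5] obtained bounds in which one distribution serves for infinitely many $n$. For noisy labels, the closest result is that of Hanneke and Moran [6]. If a VC class shatters an infinite Littlestone tree, then some rule has $\mathbf EL_n-L\le o(n^{-1/2})$ for each distribution, and no fixed sequence of order $o(n^{-1/2})$ is achievable. Hanneke and Xu [7] treat empirical error minimization in the same spirit.

These lower bounds for noisy labels hold along subsequences whose gaps are not controlled, and they do not involve $V$. Thus they do not say how many observations one distribution can demand at *every* accuracy. The sample size in [1] is a threshold beyond which the error stays small. Accordingly, we study
$$\Lambda_n=\sup_{m\ge n}(L_m-L),\qquad \Delta_n=\sup_{m\ge n}(\mathbf EL_m-L),$$
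and ask for lower bounds that hold, with one distribution, for all large $n$.

Two conditions on the class are used, the first for lower bounds and the second for upper bounds.

* **(T)** $\mathcal G$ *shatters $V$ trees.* There are points $x_{i,\sigma}$, where $1\le i\le V$ and $\sigma$ runs through the finite strings of signs, with the following property. For any finite strings $\sigma^1,\ldots,\sigma^V$, some $g\in\mathcal G$ satisfies $g(x_{i,\sigma})=y$ whenever $\sigma y$ is a prefix of $\sigma^i$. For $V=1$ this is an infinite Littlestone tree [5, 8].
* **(S)** $\mathcal G$ induces $O(n^V)$ labelings on $n$ points, uniformly over the points. Also, $\mathcal G$ is pointwise separable: each member is a pointwise limit of a sequence from a fixed countable subclass.

By Sauer's lemma, every pointwise separable class of VC dimension $V$ satisfies (S). With natural logarithms, define
$$a_n=\sqrt{\frac{\log n\,\log\log n}{V}},\qquad b_n=\sqrt{\frac{\log n\,\log 4}{V}}.$$
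In theorem 1 we show that under (T), for every rule and every $L\in(0,1/2)$, there is a distribution for which, almost surely,
$$\Lambda_n\ge n^{-1/2}e^{-(1+o(1))a_n}\quad\text{for all large } n.$$
In theorem 2 we show that the constant 1 in the exponent cannot be lowered. Under (S), one randomized rule, which always selects from $\mathcal G$, satisfies for every distribution, almost surely,
$$\Lambda_n\le n^{-1/2}e^{-(1-o(1))a_n}\quad\text{for infinitely many } n.$$
Theorems 3 and 4 are the corresponding statements for $\Delta_n$, with $b_n$ in place of $a_n$. The rule in theorem 4 need not select from $\mathcal G$. Neither rule knows $\mu$ or $L$.

Condition (T) holds whenever there are $V$ line segments on which $\mathcal G$ realizes all $V$-tuples of thresholds, since the dyadic points of each segment form a tree. Hence (T) and (S) hold with the same $V$ for these classes of closed sets:

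* halfspaces in $\mathbb R^d$, with $V=d$ (take vertical segments over $d$ affinely independent points of $\mathbb R^{d-1}$);
* balls, with $V=d+1$ (take short radial segments through the vertices of an inscribed simplex);
* axis-parallel boxes, with $V=2d$ (take a short segment across each face).

The halfspaces lying below a nonvertical hyperplane of $\mathbb R^V$ satisfy both conditions and have VC dimension exactly $V$. So the two rates are exact for the hardest class of each VC dimension.

### *The almost sure case*

We start with the lower bound. As in [1], the hard distributions carry slightly biased coins. As in [5, 6], the coins sit along hidden branches of trees. The iterated logarithm comes from the longest run of correct guesses, in the manner of Erdős and Rényi [9].

**Theorem 1.** *Let $\mathcal G$ satisfy (T), and let $L\in(0,1/2)$. For every rule there is a distribution with $\inf_{g\in\mathcal G}R(g)=L^*=L$ such that, with probability one, for every $c>1$,*
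$$\Lambda_n\ge n^{-1/2}e^{-ca_n}\quad\text{for all large } n.$$

*Proof.* Call the root of the first tree $x_0$, and replace that tree by its subtree in the direction $+1$. Then (T) holds with the additional requirement $g(x_0)=1$.

Let $\mu$ give mass $1-2L$ to $x_0$, and mass
$$\frac{2L}{V}\cdot\frac{2^{-k}}{(k+1)(k+2)}$$
to each node of depth $k\ge0$ in each tree. Masses are added if nodes coincide.

A sequence $\omega\in\{-1,1\}^{\mathbb N}$ steers a walk down each tree, the trees taking turns. At step $j$, let $z_j$ be the current node of the tree whose turn it is; that walk then moves in the direction $\omega_j$. Thus $z_j$ depends only on $\omega_1,\ldots,\omega_{j-1}$, and has depth $\lfloor (j-1)/V\rfloor$. Let $p_j$ be the mass assigned to a node of that depth, so that
$$\mu(\{z_j\})\ge p_j,\qquad \log(1/p_j)\sim \frac{j\log 2}{V}.$$
Both labels at $z_j$ are compatible in $\mathcal G$ with the label $1$ at $x_0$ and the labels $\omega_i$ at $z_i$, $i<j$. Hence $x_0,z_1,z_2,\ldots$ are distinct.

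Put
$$n_j=2^j\left\lceil\exp\left(\frac{(j\log2)^2}{2V\log(j+2)}\right)\right\rceil,\qquad \varepsilon_j=\frac{\kappa}{j^2}\sqrt{\frac{p_j}{n_j}}.$$
Since $n_jp_j\to\infty$, we may take $\kappa\in(0,1/4]$ so small that $\varepsilon_j\le p_j$ for all $j\ge1$, and
$$\varepsilon_0=1-2L-\sum_{j\ge1}\varepsilon_j\ge0 .$$
Define $P_\omega$ by its marginal $\mu$ and its regression function $\eta(x)=\mathbf E\{Y\mid X=x\}$:
$$\eta(x_0)=\frac{\varepsilon_0}{\mu(\{x_0\})},\qquad \eta(z_j)=\frac{\omega_j\varepsilon_j}{\mu(\{z_j\})},\qquad \eta=0\text{ elsewhere}.$$
The Bayes error is $(1-\sum_{j\ge0}\varepsilon_j)/2=L$. This is also the infimum over $\mathcal G$, because $\mathcal G$ fits any finite number of the signs. A classifier with $g(z_j)\ne\omega_j$ has $R(g)-L\ge\varepsilon_j$.

Let $P_\omega^{(j)}$ be obtained by resetting $\eta(z_i)=0$ for all $i\ge j$. It depends only on $\omega_1,\ldots,\omega_{j-1}$. As $n_{i+1}\ge2n_i$,
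$$\chi^2\big(P_\omega\,\|\,P_\omega^{(j)}\big)=\sum_{i\ge j}\frac{\varepsilon_i^2}{\mu(\{z_i\})}\le\frac{2\kappa^2}{j^4n_j}.$$
The Kullback–Leibler divergence is at most $\chi^2$, so Pinsker's inequality bounds the total variation distance between the laws of $n_j$ observations:
$$\mathrm{TV}\big(P_\omega^{\,n_j},(P_\omega^{(j)})^{n_j}\big)\le\kappa j^{-2}.\tag{1}$$

Now draw $\omega$ uniformly, and let $A_j=\{g_{n_j}(z_j)=\omega_j\}$. Let $B$ be an event determined by $U$, by $\omega_1,\ldots,\omega_{j-1}$ and by the first $n_j$ observations. The events $A_i$, $i<j$, are of this kind. If the observations came from $P_\omega^{(j)}$, the variable $I_B(I_{A_j}-1/2)$ would have mean zero. Therefore (1) gives
$$\mathbf P\{B\cap A_j\}\le\tfrac12\mathbf P\{B\}+j^{-2}.$$
For large $j$ put $r=r(j)=\lceil\log_2(j\log^2j)\rceil$. Iterating,
$$\mathbf P\{A_j\cap\cdots\cap A_{j+r-1}\}\le2^{-r}+2j^{-2}.$$
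This is summable in $j$. By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed $\omega$ for which, almost surely, only finitely many of these runs occur.

For that $\omega$, all large $j$ and $n_{j-1}<n\le n_j$, we then have $\Lambda_n\ge\varepsilon_{j+r}$. By the choice of $n_j$,
$$\log\frac{n_{j+r}}{n_{j-1}}\sim\frac{(\log 2)^2}{2V}\cdot\frac{2jr}{\log j}\sim\frac{j\log2}{V},\qquad a_n\sim\frac{j\log2}{V}.$$
Consequently
$$\sqrt n\,\Lambda_n\ge\frac{\kappa}{(j+r)^2}\sqrt{\frac{p_{j+r}\,n_{j-1}}{n_{j+r}}}=e^{-(1+o(1))a_n}.\qquad\square$$

For the upper bounds we need two standard facts. Under (S) we may replace $\mathcal G$ by its countable subclass, which does not change $L$. Ties are broken by a fixed enumeration. Let $\mu_n$ and $R_n$ be the empirical versions of $\mu$ and $R$, and put
$$\rho(f,g)=\mu\{f\ne g\},\qquad\rho_n(f,g)=\mu_n\{f\ne g\}.$$

First, let $M(r)$ be the largest size, over all probability measures, of a subset of $\mathcal G$ whose pairwise distances exceed $r$. Then
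$$\log M(r)\le(V+o(1))\log(1/r)\qquad(r\to0).\tag{2}$$
This is Dudley's argument [10]. With positive probability, $M$ such functions are all distinguished by $\lceil2r^{-1}\log M\rceil$ random points, so $M=O((r^{-1}\log M)^V)$.

Second, let $\mathcal C$ be a countable class of sets with shatter coefficients $\Pi(n)$, and let $P_n$ be the empirical measure of a sample from $P$. The relative deviation inequalities of Vapnik and Chervonenkis (see [11], theorem 5.1) state that each of
$$\sup_{C\in\mathcal C}\frac{P(C)-P_n(C)}{\sqrt{P(C)}},\qquad \sup_{C\in\mathcal C}\frac{P_n(C)-P(C)}{\sqrt{P_n(C)}}$$
exceeds $u$ with probability at most $4\Pi(2n)e^{-nu^2/4}$. When neither does, $|\sqrt{P_n(C)}-\sqrt{P(C)}|\le u$ for all $C$.

Let $\mathcal B$ consist of $\mathbb R^d$ and the sets $\{f\ne g\}$ with $f,g\in\mathcal G$. Write $R(g,B)=\mathbf P\{X\in B,\ g(X)\ne Y\}$, and take $u_n=n^{-1/2}\log n$. We obtain events $\Omega_n$, of probability at least $1-n^{-2}$ for large $n$, on which, for all $g\in\mathcal G$ and $B\in\mathcal B$,
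$$\begin{aligned}\big|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}\big|&\le u_n,\\ |R_n(g,B)-R(g,B)|&\le u_n\Big(2\sqrt{\min(\mu(B),\mu_n(B))}+u_n\Big).\end{aligned}\tag{3}$$
On $\Omega_n$ we also have $|\rho_n-\rho|\le2u_n$ and $|R_n-R|\le2u_n$.

The next rule occasionally guesses the outcome of comparisons that the data cannot yet decide. Nearby classifiers can be compared sooner than distant ones, so the outcomes arrive with different delays. The exact constant comes from charging each delay to its own scale. We borrow the entropy analysis of posterior sampling from Russo and Van Roy [12], and its combination with the minimax theorem from Bubeck *et al.* [13].

**Theorem 2.** *Let $\mathcal G$ satisfy (S) with $V>0$. There is a randomized rule with $g_n\in\mathcal G$ such that for every distribution, with probability one, for every $c<1$,*
$$\Lambda_n\le n^{-1/2}e^{-ca_n}\quad\text{for infinitely many } n.$$

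*Proof.* Integer time $t$ stands for the sample size $n(t)=\lceil e^t\rceil$. The rule works in epochs indexed by all large $k$. Each epoch has a parameter $c$ from $\{1/2,2/3,3/4,\ldots\}$, and each value is used infinitely often. In epoch $k$ put
$$T_0=2^{k^2},\quad T=2^{k^2+k},\quad \beta=\frac{c^2\log T}{V},\quad D_t=\big\lfloor2\sqrt{\beta t}\big\rfloor,\quad D=D_T.$$
The epoch occupies the times $T_0\le t\le2T$, so different epochs are disjoint. Asymptotic notation refers to $k\to\infty$ with $c$ fixed. Note that $D=o(T_0)$, uniformly in $c$.

*Step 1: a finite game.* Fix a rooted tree whose leaves all have depth $D$, with at most $M(e^{-s})$ nodes at each depth $s\ge1$.

Nature chooses in advance sets $K_{T_0}\subseteq\cdots\subseteq K_{2T}$ of *dead* nodes. At least one path from the root to a leaf must avoid $K_{2T}$.

The player chooses a residue class $\mathcal T$ modulo $2D$ in $[T_0,T)$. At each $t\in\mathcal T$, knowing only the history $h_t=(K_{T_0},\ldots,K_t)$, she names a path $z_0,\ldots,z_{D_t}$ that starts at the root and avoids $K_t$. The move *succeeds* if
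$$z_s\notin K_{t+D_t-s}\qquad(1\le s\le D_t).\tag{4}$$
She wins if some move succeeds.

We claim that for large $k$ she has a randomized strategy that wins with probability at least $(1-c)/5$ against every choice of Nature. The game is finite. By the minimax theorem, it suffices to achieve this against an arbitrary known distribution of Nature's choice.

Fix such a distribution. Let $Z_0,\ldots,Z_D$ be the first path, in some fixed order, that avoids $K_{2T}$. Define
$$w_t(z\mid z')=\mathbf P\{Z_s=z\mid Z_{s-1}=z',h_t\},\qquad H_s(t)=H(Z_s\mid Z_{s-1},h_t),$$
where $H$ is conditional Shannon entropy. Each $H_s(t)$ is nonnegative and nonincreasing in $t$. At time $t$ the player draws her path from the transition probabilities $w_t$, with fresh randomness. This path avoids $K_t$. Let $\pi_t$ be its probability of success given Nature's entire choice. We show that
$$\mathbf E\log\frac1{\pi_t}\le\sum_{s=1}^{D_t}\big(H_s(t)-H_s(t+D_t-s)\big).\tag{5}$$

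Write $t_s=t+D_t-s$. Given Nature's choice, generate an auxiliary path from the root by drawing $Z'_s$ from $w_{t_s}(\cdot\mid Z'_{s-1})$. Then $(Z'_s,h_{t_s})$ has the same law as $(Z_s,h_{t_s})$. This is clear for $s=0$. If it holds for $s-1$, then, since $t_s<t_{s-1}$, the pairs $(Z'_{s-1},h_{t_s})$ and $(Z_{s-1},h_{t_s})$ have the same law. So the next transition is almost surely well defined, and it preserves the equality.

In particular, $Z'_s\notin K_{t_s}$ almost surely. Given Nature's choice, the law of $Z'$ is therefore carried by successful paths. By Jensen's inequality, its Kullback–Leibler divergence from the law of the player's path is at least $\log(1/\pi_t)$. The expectation of this divergence is
$$\sum_{s=1}^{D_t}\mathbf E\log\frac{w_{t_s}(Z'_s\mid Z'_{s-1})}{w_t(Z'_s\mid Z'_{s-1})}.$$
A node determines its parent, so the $s$th term involves only $(Z'_s,h_{t_s})$. We may thus replace $Z'$ by $Z$ in it, which proves (5).

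*Step 2: averaging over time.* Multiply (5) by $1/t$ and sum over $T_0\le t<T$. The decrement $H_s(v-1)-H_s(v)$ receives the weight $\sum 1/t$, taken over those $t$ with $t<v\le t+D_t-s$. If there are any such $t$, let $t^*$ be the largest. There are at most $D_{t^*}-s$ of them, and each is at least $t^*-D$. So the weight is at most
$$(1+o(1))\frac{2\sqrt{\beta t^*}-s}{t^*}\le(1+o(1))\frac{\beta}{\max(s,s_0)},\qquad s_0=\big\lfloor\sqrt{\beta T_0}/2\big\rfloor .$$
Here we used $s(2\sqrt{\beta t^*}-s)\le\beta t^*$ and $t^*\ge T_0$.

By the chain rule, $\sum_{i\le s}H_i(T_0)\le\log M(e^{-s})$. Summation by parts and (2) give
$$\sum_{s=1}^{D}\frac{H_s(T_0)}{\max(s,s_0)}\le\sum_{s=s_0}^{D-1}\frac{\log M(e^{-s})}{s(s+1)}+\frac{\log M(e^{-D})}{D}\le\Big(\frac V2+o(1)\Big)\log\frac T{T_0},$$
because $D/s_0\sim4\sqrt{T/T_0}\to\infty$. Hence, if $t$ is drawn from $[T_0,T)$ with probability proportional to $1/t$,
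$$\mathbf E\log(1/\pi_t)\le(c^2/2+o(1))\log T.$$

Call $t$ *favorable* if $\pi_t\ge T^{-c/2}$. By Markov's inequality, the random $t$ is favorable with probability at least $(1-c)/2$ for large $k$. The same is then true conditionally on some residue class $\mathcal T$, and the player chooses that class.

With probability at least $(1-c)/4$, the favorable times carry at least a fraction $(1-c)/4$ of the weight of $\mathcal T$. Their number is then at least
$$\frac{1-c}{4}\cdot\frac{T_0}{T}\,|\mathcal T|=T^{1/2-o(1)}.$$
Given Nature's choice, the moves are independent. Since $c<1$, one of the favorable moves succeeds with probability $1-o(1)$. All estimates are uniform in the tree and in Nature's distribution, so the claim is proved.

*Step 3: the rule.* At time $T_0$ choose, for each $1\le s\le D$, a maximal subset of $\mathcal G$ with pairwise $\rho_{n(T_0)}$-distances exceeding $e^{-s}$. Its elements are the nodes of depth $s$. Attach the nodes of depth 1 to a root, and each deeper node to a nearest node of the previous depth. Assign each $g\in\mathcal G$ to a nearest node of depth $D$.

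The *cell* of a node consists of the classifiers assigned to it or to its descendants. Delete the nodes with empty cells. A cell of depth $s$ has empirical diameter at most $2\sum_{i\ge s}e^{-i}<3.2e^{-s}$.

Let $R(z)$ and $R_n(z)$ be the infima of $R$ and $R_n$ over the cell of $z$. A node $z$ of depth $s$, with parent $z'$, is declared dead from the first time $t\ge T_0$ at which
$$R_{n(t)}(z)-R_{n(t)}(z')>\theta(t,s),\qquad\text{where }\theta(t,s)=t^2e^{-(t+s)/2}.$$

The rule plays the strategy of the claim against these deaths, with independent randomization in different epochs. After a move at time $t$, it takes a minimizer of $R_{n(t)}$ in the cell of $z_{D_t}$, and uses it for $n(t)\le m<n(t+2D)$. No move is made if every path to a leaf contains a dead node. At all other sample sizes, the rule minimizes the empirical error over $\mathcal G$.

*Step 4: its error.* Fix a data sequence for which $\Omega_n$ holds for all large $n$. Almost every sequence is of this kind. In a late epoch, the cells of depth $s$ have $\rho$-diameter at most $4e^{-s}$, since $D=o(T_0)$.

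We have $R(f)-R(g)=R(f,B)-R(g,B)$ for $B=\{f\ne g\}$, and likewise for $R_n$. Also $u_{n(t)}\le te^{-t/2}$. So by (3), the oscillation of $R_{n(t)}-R$ on a cell of depth $s-1$ is at most
$$2u_{n(t)}\big(4e^{(1-s)/2}+u_{n(t)}\big)\le\theta(t,s).$$
This has two consequences:

* A node with $R(z)=R(z')$ never dies. Every inner node has such a child, so the deaths form a legal choice for Nature.
* A node of depth $s$ that is alive at time $t$ has $R(z)-R(z')\le2\theta(t,s)$.

At the root, $R(z_0)=L$. Summing along the path, the classifier of any move at time $t$ has excess error at most
$$2\sum_{s\ge1}\theta(t,s)+\theta(t,D_t)\le4t^2e^{-t/2}.\tag{6}$$
The last bound also holds for empirical error minimization at any $m\ge n(t)$. If the move succeeds, (4) improves the bound to
$$2\sum_{s=1}^{D_t}\theta(t+D_t-s,s)+\theta(t,D_t)\le t^3e^{-(t+D_t)/2}.$$
For $m\ge n(t+2D)$, apply (6) at times $t+2D$ and later, where it is smaller still. Thus a success at time $t$ gives, with $n=n(t)$,
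$$\Lambda_n\le t^3e^{-(t+D_t)/2}\le n^{-1/2}e^{-(c-o(1))a_n}.$$

Given the data, the epochs are won independently. By the claim and the second Borel–Cantelli lemma, almost surely infinitely many epochs are won for each of the countably many values of $c$. $\square$

### *The case of the expected error*

Rare runs of lucky guesses hardly affect an expectation, and the lower bound becomes larger.

**Theorem 3.** *Let $\mathcal G$ satisfy (T), and let $L\in(0,1/2)$. For every rule there is a distribution with $\inf_{g\in\mathcal G}R(g)=L^*=L$ such that, for every $c>1$,*
$$\Delta_n\ge n^{-1/2}e^{-cb_n}\quad\text{for all large } n.$$

*Proof.* Use the construction of theorem 1 with $n_j=2^j\lceil2^{j^2/(2V)}\rceil$. Inequality (1) remains valid. Choose the signs one after another, so that $g_{n_j}(z_j)\ne\omega_j$ has probability at least $1/2$ under $P_\omega^{(j)}$. By (1), this event has probability at least $1/4$ under $P_\omega$.

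Thus $\Delta_n\ge\varepsilon_j/4$ for $n_{j-1}<n\le n_j$. Each of $\log(n_j/n_{j-1})$, $\log(1/p_j)$ and $b_n$ is asymptotic to $(j\log2)/V$. Therefore $\sqrt n\,\varepsilon_j\ge e^{-(1+o(1))b_n}$. $\square$

To match this bound, the good sample sizes must be the same for nearly all samples. We use a weighted vote, in the spirit of the halving algorithm [8]. Its progress is measured by a nonrandom functional modeled on majorizing measures [14].

**Theorem 4.** *Let $\mathcal G$ satisfy (S) with $V>0$. There is a nonrandomized rule, not necessarily selecting from $\mathcal G$, such that for every distribution and every $c<1$,*
$$\Delta_n\le n^{-1/2}e^{-cb_n}\quad\text{for infinitely many } n.$$

*Proof. Step 1: reduction to $L=L^*$.* By Stone's theorem [15], there is a rule whose expected error tends to $L^*$ for every distribution. Train it on half of the sample, and minimize the empirical error over $\mathcal G$ on the same half. If the former classifier beats the latter by more than $n^{-1/4}$ on the other half, use the former. Otherwise use the vote defined below.

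If $L>L^*$, the consistent rule is used with probability tending to one. Then $\mathbf EL_n\to L^*$, and $\Delta_n<0$ eventually. If $L=L^*$, it is used with probability $O(n^{-2})$, by (3) and Hoeffding's inequality. It remains to analyze the vote when $L=L^*$.

*Step 2: the voters.* Let $\nu(A)=\int_A|\eta|\,d\mu$ and $E_g=\{x:g(x)\eta(x)<0\}$. As $L=L^*$, every classifier $g$ satisfies
$$R(g,B)-\inf_{f\in\mathcal G}R(f,B)=\nu(E_g\cap B).$$
Put $e_n(B)=u_n(2\sqrt{\mu_n(B)}+u_n)$, and define, for real $t$,
$$\begin{aligned}\hat S_n&=\{g\in\mathcal G:\ R_n(g,B)-\min_{f\in\mathcal G}R_n(f,B)\le3e_n(B)\text{ for all }B\in\mathcal B\},\\ S_t&=\{g\in\mathcal G:\ \nu(E_g\cap B)\le e^{-t/2}\sqrt{\mu(B)}+e^{-t}\text{ for all }B\in\mathcal B\}.\end{aligned}$$
The sets $S_t$ are nonrandom, nonempty and decreasing.

On $\Omega_n$, the condition $\nu(E_g\cap B)\le e_n(B)$ for all $B$ implies $g\in\hat S_n$. This in turn implies $\nu(E_g\cap B)\le5e_n(B)$ for all $B$. Moreover,
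$$u_n\max\big(\sqrt{\mu(B)},u_n\big)\le e_n(B)\le u_n\big(2\sqrt{\mu(B)}+3u_n\big).$$
With $\tau_n=\log(1/u_n^2)$, it follows that
$$S_{\tau_n+2}\subseteq\hat S_n\subseteq S_{\tau_n-6}\quad\text{on }\Omega_n.\tag{7}$$

*Step 3: the functional.* Let $t$ be large, $k(t)=\lfloor\sqrt t\log t\rfloor$ and $\alpha_s=1/(s(s+1))$. Let $S\subseteq\mathcal G$ be nonempty, and let $\rho'$ be the disagreement distance of some probability measure.

A *code* for $(S,\rho',t)$ gives, for each $1\le s\le k(t)$, a finite partition of $S$ into cells of $\rho'$-diameter at most $e^{-s}-e^{-t/4}$, and a probability $Q_s$ on these cells. If $A_s(g)$ is the cell containing $g$, the cost of the code is
$$\sup_{g\in S}\sum_{s\le k(t)}\alpha_s\log\frac1{Q_s(A_s(g))}.$$
Let $\Psi(S,\rho',t)$ be the infimum of the costs, minus
$$W(t)=\sum_{s\le k(t)}\alpha_s\log M(e^{-s}/4).$$
Put $\psi(t)=\Psi(S_t,\rho,t)$. It is finite, and by (2),
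$$\psi(t)\ge-W(t)\ge-(V/2+o(1))\log t.\tag{8}$$

Suppose that $\emptyset\ne S'\subseteq S$, that $t'\ge t$, and that $\rho''\le\rho'+e^{-t/4}-e^{-t'/4}$ is another disagreement distance. Take a code of finite cost $C$ for $(S,\rho',t)$, and let $q_s$ be the $Q_s$-mass of the cells that meet $S'$. Restrict the cells to $S'$ and renormalize. At each new level $k(t)<s\le k(t')$, use the uniform law on at most $M(e^{-s}/4)$ cells of diameter at most $e^{-s}/2$. This shows that
$$\Psi(S',\rho'',t')\le C-W(t)-\sum_{s\le k(t)}\alpha_s\log(1/q_s).\tag{9}$$

*Step 4: the vote.* If $n$ is small or $\hat S_n$ is empty, the vote is arbitrary. Otherwise keep one representative of each labeling of $X_1,\ldots,X_n$ in $\hat S_n$. This does not change $\Psi(\hat S_n,\rho_n,\tau_n)$, and leaves finitely many choices of partitions.

For given partitions, let $w$ be a probability on the representatives that maximizes $J(w)=\sum_s\alpha_sH_s(w)$, where $H_s(w)$ is the entropy of the $s$th partition under $w$. The derivative of $J$ toward the point mass at $g$ is nonpositive. This means that
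$$\sum_s\alpha_s\log\frac1{w(A_s(g))}\le J(w)\quad\text{for every }g.$$
Averaging over $w$ shows that any choice of the $Q_s$ costs at least $J(w)$. So it is optimal to take for $Q_s$ the masses given by $w$. Choose the partitions of least cost, and let the vote be the sign of $\sum_gw(g)g(x)$, with ties resolved as $+1$.

*Step 5: a poor vote lowers $\psi$.* Fix $c\in(0,1)$, and put
$$D=2c\sqrt{t\log4/V},\qquad\varepsilon=e^{-(t+D)/2}.$$
Call $t$ *bad* if, for some $m$ with $\tau=\tau_m\ge t+6$ and some sample in $\Omega_m$, the vote has excess error at least $\varepsilon$. We show that for large bad $t$ there is $t'\ge t+8$ with
$$\psi(t')\le\psi(t)-(1-o(1))\frac V{2c^2}\log\frac{t'}t,\tag{10}$$
where $o(1)$ refers to $t\to\infty$ and is uniform in $m$ and the sample.

Let $E$ be the set $E_g$ of the vote, so that $\nu(E)\ge\varepsilon$. Put $\ell=\lceil t^{1/4}\rceil$. Call an integer $i\ge0$ *feasible* if some $B\in\mathcal B$ has
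$$\mu(B)\le e^{-i\ell},\qquad\nu(E\cap B)\ge\varepsilon t^{-i}.$$
Zero is feasible. Since $\nu\le\mu$, every feasible $i$ is at most $2t^{3/4}$. Take the largest one and its set $B$, and write $F=E\cap B$ and $\xi=\varepsilon t^{-i}\le\nu(F)$. As $\log(1/\xi)=t/2+o(t)$, we have $e^{-t}\le\xi/(2t)$.

At every point of $F$, voters of total weight at least $1/2$ disagree with the sign of $\eta$. Hence
$$\sum_gw(g)\,\nu(E_g\cap F)\ge\nu(F)/2.\tag{11}$$
All voters lie in $S_{\tau-6}$ by (7), so (11) gives $\xi/4\le e^{-(\tau-6+i\ell)/2}$. Define $t'$ by $e^{-(t'+i\ell)/2}=\xi/(2t)$. Then
$$t'\ge\tau-6+2\log(t/2)\ge\tau+2,\qquad t'-t+i\ell=D+2(i+1)\log t+\log4.$$
These relations force $i=O(t^{1/4})$. Thus $s_0=(i+1)\ell$ satisfies
$$(t'-t)+s_0=(1+o(1))D.\tag{12}$$

Consider a cell of level $s\ge s_0$ that contains some $f\in S_{t'}$. By the definition of $t'$,
$$\nu(E_f\cap F)\le\frac{\xi}{2t}+e^{-t'}\le\frac\xi t.$$
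Any $g$ in the same cell has $\rho(f,g)\le e^{-s}-e^{-\tau/4}+2u_m\le e^{-s_0}$. Since $i+1$ is not feasible, $\nu(E\cap\{f\ne g\})<\xi/t$. Therefore $\nu(E_g\cap F)\le2\nu(F)/t$. By (11), the total weight $q_s$ of the cells of level $s$ that meet $S_{t'}$ is at most $1/2+2/t$.

Apply (9) twice, first from $(S_t,\rho,t)$ to $(\hat S_m,\rho_m,\tau)$, and then from the optimal code of the latter to $(S_{t'},\rho,t')$. The inclusions hold by (7). The conditions on the distances hold because $|\rho_m-\rho|\le2e^{-\tau/2}$ and $t+6\le\tau\le t'-2$. Since $s_0=O(\sqrt t)=o(k(\tau))$, we get
$$\psi(t)-\psi(t')\ge\Big(\frac1{s_0}-\frac1{k(\tau)+1}\Big)\log\frac1{1/2+2/t}=(1-o(1))\frac{\log2}{s_0}.$$
By (12) and the inequality of the arithmetic and geometric means,
$$s_0(t'-t)\le(1+o(1))\frac{D^2}4=(1+o(1))\frac{2c^2t\log2}{V}.$$
Together with $(t'-t)/t\ge\log(t'/t)$, this proves (10).

*Step 6: conclusion.* If all large $t$ were bad, iterating (10) would contradict (8), because $c<1$. So there are arbitrarily large $t$ that are not bad.

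For such a $t$, let $n\ge 8$ be least with $\tau_n\ge t+6$. Then $\log n=t+O(\log t)$. For every $m\ge n$, the vote has excess error below $\varepsilon$ on $\Omega_m$. With step 1,
$$\Delta_n\le\varepsilon+O(n^{-2})=n^{-1/2}e^{-(c+o(1))b_n}.$$
The rule does not depend on $c$, and the theorem follows. $\square$

Theorems 1 and 2 can also be read as statements about sample size. Let $N(\varepsilon)$ be the first $n$ from which the excess error stays at most $\varepsilon$. Under (T), every rule meets a distribution for which, almost surely as $\varepsilon\to0$,
$$N(\varepsilon)\ge\frac1{\varepsilon^2}\exp\left(-(1+o(1))\sqrt{\frac8V\log\frac1\varepsilon\,\log\log\frac1\varepsilon}\right).$$
If (S) holds with the same $V$, the constant 8 cannot be lowered. The dimension, which multiplies $\varepsilon^{-2}$ in the minimax bound, here appears in the exponent. The effect of $L$ is absorbed in the $o(1)$ term, which we have not determined. For classes that satisfy (T) and (S) only with different values of $V$, the theorems determine the exponents up to a constant factor.
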